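\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\tr}{tr}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Fixed Point Iteration Rounds the Max Cut Relaxation \\ in Polylogarithmically Many Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
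\maketitle

\begin{abstract}
We analyze the rounding method of Felzenszwalb, Klivans and Paul, in which the solution of a semidefinite program (SDP) is repeatedly used as the objective of the next one. For the Max Cut relaxation we prove that from almost every starting point the method arrives exactly at a cut after finitely many steps. We also show that it arrives quickly. If arbitrary weights in $[-1,1]$ on $n$ elements are perturbed once by Gaussian noise with standard deviation $\sigma \le 1$, then $O(\log n \cdot \log(n/\sigma))$ steps suffice with high probability. The proof shows that in suitable coordinates the iteration expands volume and has bounded distortion. The result is always a hyperplane cut of the first SDP solution, but it has no constant approximation factor in the worst case.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An SDP relaxation of a partitioning problem returns a matrix, and this matrix still has to be turned into a partition. For Max Cut the feasible region is the elliptope $\Ln$, and the standard approach is the random hyperplane method of \citet{GW}, which was derandomized by \citet{MR}.

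\citet{iter,FKP} proposed to let the relaxation round itself. Their method iterates the map
$$T(X) = \argmax_{Y \in \Ln} X \cdot Y,$$
or a similar map for the Max $k$-Cut relaxation of \citet{FJ}. They proved that every limit point of the process is a fixed point, and that the attractive fixed points in $\Ln$ are the vertices, which represent cuts. Two basic questions were left to experiments. The first is whether the method produces a partition at all, since for $n>3$ the elliptope has infinitely many other fixed points. \citet{FKP} suggest that a generic starting point always leads to a partition. The second question is how many SDPs have to be solved. In their trials with 50 elements and $k=5$ the answer was never more than 10. To our knowledge no bound of any size has been proved, even for $k=2$.

In this paper we answer both questions for the elliptope. We show that almost every starting point reaches a vertex in finitely many steps. Moreover, take any weights in $[-1,1]$ and add independent Gaussian noise with standard deviation $\sigma \le 1$. With probability at least $1-\epsilon$ the method arrives at a cut after
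$$O\left(\log n \cdot \log \frac{n}{\sigma\epsilon}\right)$$
steps (Theorem~\ref{thm:main} and Corollary~\ref{cor:smooth}). The noise is added only once, and the iteration is not modified. For example, noise of size $n^{-10}$ leads to $O(\log^2 n)$ steps. Some perturbation is necessary, and the logarithmic dependence on $1/\sigma$ cannot be improved.

This is a smoothed analysis in the sense of \citet{ST}. Results of this kind are known for the $k$-means method \citep{AMR} and for local search for Max Cut in complete graphs \citep{ABPW}. The steps of those methods are much cheaper than an SDP, and the bounds on their number are polynomial in $n$ and $1/\sigma$. They are proved by showing that a potential function makes steady progress.

Iteration with $T$ is also a conditional gradient method for maximizing the convex function $X \cdot X$. The general theory of such methods \citep{JNRS,LT} concerns convergence to stationary points, which here include all of the unwanted fixed points. The theorem of \citet{Lee} on avoiding saddle points applies to local diffeomorphisms and gives no rate. The map $T$ is discontinuous, and it sends open sets to sets of lower dimension. After a single step the iterate lies in a set of measure zero, so it is not clear that it remains generic in any useful sense.

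Our approach is to run the iteration backwards. After a rescaling, one step is described by a matrix equation closely related to the equations for the estimator of \citet{Tyler}, the isotropic position of \citet{Forster} and the weights of \citet{Lewis}. The contraction argument that \citet{CP} use for Lewis weights shows that this equation can always be solved for the earlier iterate. From the Jacobian of the solution we obtain two facts. First, each iterate has a well-behaved conditional density on the matrices that share its range. This is a bounded distortion property, an idea from the theory of expanding maps that goes back to \citet{Renyi}. Second, while the rank stays close to $r$, each step multiplies a certain volume by $r^{\Omega(r^2)}$. The available volume is only about $n^{O(r^2)}$, so the rank must soon fall.

Our results count exact solutions of SDPs, and they do not cover $k \ge 3$. In that case the entrywise inequalities in the relaxation destroy the structure we use.

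In Section~\ref{sec:sdp} we review the relaxation and the rounding method. In Section~\ref{sec:back} we invert one step and compute the Jacobian. In Section~\ref{sec:regular} we prove bounded distortion, and in Section~\ref{sec:volume} we prove volume expansion. In Section~\ref{sec:main} we combine these to bound the number of iterations. Finally, in Section~\ref{sec:cut} we consider the quality of the resulting cut.

\section{Rounding the Max Cut Relaxation}
\label{sec:sdp}

Let $\cS(q)$ be the space of symmetric $q \times q$ matrices, with inner product $X \cdot Y = \tr(XY)$ and dimension $N_q = q(q+1)/2$. Throughout the paper $n \ge 2$, and $C$ denotes an absolute constant that may change from line to line.

\begin{definition}
The \emph{elliptope} is $\Ln = \{X \in \cS(n) \,|\, X \succeq 0,\ X_{i,i}=1 \text{ for all } i\}$.
\end{definition}

The vertices of $\Ln$ are its matrices of rank one, $xx^\top$ with $x \in \{-1,1\}^n$ \citep{LP}. Let $M \in \cS(n)$ be a matrix of weights with zero diagonal. The Max Cut relaxation minimizes $M \cdot X$ over $\Ln$, so its set of solutions is $T(-M)$. The rounding method starts from such a solution and repeats $X_{t+1} \in T(X_t)$. If $X$ is a vertex then $T(X)=\{X\}$.

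The dual of the SDP defining $T(X)$ minimizes $\tr D$ over diagonal matrices $D \succeq X$. Both programs are strictly feasible. Therefore a matrix $Y \in \Ln$ is in $T(X)$ if and only if there is a diagonal $D$ with
\begin{equation}
\label{eqn:kkt}
D - X \succeq 0, \qquad (D-X)Y = 0.
\end{equation}
These conditions hold for every pair of primal and dual solutions, and they give $D_{i,i} = (XY)_{i,i}$. Hence $D$ is determined by $X$. When $X \in \Ln$ we have
\begin{equation}
\label{eqn:D}
1 \le D_{i,i} \le n.
\end{equation}

As an example, let $n=3$. Positive weights can be written as $M_{i,j} = b_ib_j$, and the relaxation minimizes $\|b_1v_1+b_2v_2+b_3v_3\|$ over unit vectors. If the weights are nearly equal the minimum is zero, and the solution is given by
$$Y_{1,2} = \frac{b_3^2-b_1^2-b_2^2}{2b_1b_2}$$
and two similar formulas. Equal weights give the matrix $X^*$ with $-1/2$ off the diagonal. The same formulas show that $T(X^*)=\{X^*\}$ and that $T$ is Lipschitz near $X^*$. So without noise the method never finds a cut, and with noise of size $\sigma$ it needs $\Omega(\log(1/\sigma))$ steps.

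\section{Running the Iteration Backwards}
\label{sec:back}

In this section we show that a step of the iteration can be undone once we know the slack in the dual constraint. We then differentiate the inverse map.

\subsection{Nested ranges}

Let $\tilde X$ be a positive semidefinite matrix with positive diagonal. Write $\tilde X = \Lambda X \Lambda$, where $X \in \Ln$ and $\Lambda$ is a positive diagonal matrix. For $Y \in T(X)$, with $D$ as in (\ref{eqn:kkt}), we call
$$\tilde Y = \Lambda D Y D \Lambda$$
a \emph{successor} of $\tilde X$. Rescaling a sequence of successors to have unit diagonal gives an iteration with $T$, and every such iteration arises in this way. Since $\Lambda DY = \Lambda XY = \tilde X\Lambda^{-1}Y$, the range of $\tilde Y$ is contained in the range of $\tilde X$. In particular the rank never increases.

Suppose $\tilde X$ has rank $q$. Let the columns of $V \in \reals^{n \times q}$ be a basis of its range, and let $a_1,\ldots,a_n \in \reals^q$ be the rows of $V$. These vectors are nonzero and span $\reals^q$. We can write $\tilde X = VPV^\top$ and $\tilde Y = VQV^\top$ with $P \succ 0$ and $Q \succeq 0$. We also call $Q$ a successor of $P$. Let $|a|_P = \sqrt{a^\top P a}$, and define
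$$\Omega(P,Q) = \sum_{i=1}^n \frac{a_ia_i^\top}{|a_i|_P\,|a_i|_Q}.$$

\begin{definition}
A \emph{complementary pair} $(Q,Z)$ consists of positive semidefinite matrices in $\cS(q)$ with $ZQ=0$ and $|a_i|_Q>0$ for all $i$.
\end{definition}

\begin{proposition}
\label{prop:step}
A matrix $Q$ is a successor of $P \succ 0$ if and only if there is a complementary pair $(Q,Z)$ with
\begin{equation}
\label{eqn:step}
P^{-1} = \Omega(P,Q) + Z.
\end{equation}
In this case $|a_i|_Q = D_{i,i}|a_i|_P$, and $Z$ is determined by $P$.
\end{proposition}
\begin{proof}
We have $\Lambda_{i,i} = |a_i|_P$. Given $Q \succeq 0$ with all $|a_i|_Q > 0$, the only way to write $VQV^\top = \Lambda DYD\Lambda$ with $Y \in \Ln$ and $D$ positive diagonal is to take $D_{i,i} = |a_i|_Q/|a_i|_P$. Then $\Omega(P,Q) = V^\top(\Lambda D\Lambda)^{-1}V$. Define $Z$ by (\ref{eqn:step}).

The conditions $D \succeq X$ and $Z \succeq 0$ both say that $D^{-1/2}\Lambda^{-1}VP^{1/2}$ has operator norm at most 1. Also
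$$(D-X)Y = \Lambda^{-1}V P\, ZQ\, V^\top(\Lambda D)^{-1},$$
which vanishes exactly when $ZQ=0$. The result follows from (\ref{eqn:kkt}) and the uniqueness of $D$.
\end{proof}

A change of basis replaces $a_i$, $P$, $Q$ and $Z$ by $ga_i$, $g^{-\top}Pg^{-1}$, $g^{-\top}Qg^{-1}$ and $gZg^\top$, for some invertible $g$. This preserves (\ref{eqn:step}).

\subsection{The inverse map}

For $P,P' \succ 0$ let $d(P,P')$ be the smallest $\tau$ with $e^{-\tau}P \preceq P' \preceq e^\tau P$. This is a complete metric \citep{Thompson}, and it is preserved by matrix inversion.

\begin{proposition}
\label{prop:inverse}
For every complementary pair $(Q,Z)$, equation (\ref{eqn:step}) has a unique solution $P = G(Q,Z) \succ 0$. If $(Q',Z)$ is another complementary pair and $e^{-\tau} \le |a_i|_{Q'}^2/|a_i|_Q^2 \le e^\tau$ for all $i$, then
$$d(G(Q,Z),G(Q',Z)) \le \tau.$$
\end{proposition}
\begin{proof}
Let $P,P' \succ 0$. Corresponding coefficients in $\Omega(P,Q)$ and $\Omega(P',Q')$ differ by a factor of at most $e^{(d(P,P')+\tau)/2}$. Since $Z \succeq 0$,
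$$d\left((\Omega(P,Q)+Z)^{-1},(\Omega(P',Q')+Z)^{-1}\right) \le \frac{d(P,P')+\tau}{2}.$$
Taking $Q'=Q$ and $\tau=0$ we see that $P \mapsto (\Omega(P,Q)+Z)^{-1}$ is a contraction, so it has a unique fixed point. Applying the inequality to the two fixed points gives the second claim.
\end{proof}

We will use the following coordinates for complementary pairs. For $1 \le s \le q$ and $\delta = q-s$ let
\begin{equation}
\label{eqn:chart}
Q = [I\;\;B]^\top Q_1 [I\;\;B], \qquad Z = \begin{bmatrix} -B \\ I \end{bmatrix} Z_2 \begin{bmatrix} -B \\ I \end{bmatrix}^\top,
\end{equation}
where $Q_1 \in \cS(s)$ and $Z_2 \in \cS(\delta)$ are positive definite and $B \in \reals^{s \times \delta}$. When $\delta=0$ the blocks $B$ and $Z_2$ are empty, and empty determinants equal 1. The condition $|a_i|_Q>0$ restricts only $B$. This is important, because it means that for fixed $B$ and $Z_2$ \emph{every} $Q_1 \succ 0$ occurs.

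The next result is a version of generic strict complementarity \citep{AHO} for matrices with a prescribed range.

\begin{proposition}
\label{prop:generic}
Almost every $P \succ 0$ has a unique successor $Q = \Phi(P)$, and the corresponding pair has the form (\ref{eqn:chart}).
\end{proposition}
\begin{proof}
A complementary pair is determined by $Q-Z$. If the two ranks add up to less than $q$ then $Q-Z$ is singular, so these pairs form a semialgebraic set of dimension less than $N_q$. A pair with ranks $s$ and $\delta$ is given by the subspace $\ker Q$ and two positive definite matrices, for a total of $s\delta+N_s+N_\delta = N_q$ parameters. The subspaces missed by (\ref{eqn:chart}) form a set of dimension less than $s\delta$. Since $G$ is semialgebraic, the pairs not of the form (\ref{eqn:chart}) have an image of measure zero.

Let $P$ be outside this image, and suppose it has successors $Q \neq Q'$. By Proposition~\ref{prop:step} the difference $H = Q'-Q$ satisfies $ZH=0$ and $a_i^\top Ha_i = 0$ for all $i$. Since the $a_i$ span $\reals^q$, the matrix $H$ has a negative eigenvalue. Take the largest $t$ with $Q+tH \succeq 0$. Then $Q+tH$ is a successor of $P$ with rank less than $\dim\ker Z$, which is a contradiction.
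\end{proof}

\subsection{The Jacobian}

Lebesgue measure on $\cS(q)$ refers to the entries on and above the diagonal. Recall that the map $H \mapsto g^\top Hg$ on $\cS(q)$ has determinant $(\det g)^{q+1}$. We identify a quadratic form on a subspace of $\cS(q)$ with the self-adjoint operator that represents it, so that it has a trace and a determinant.

At a solution of (\ref{eqn:step}) define the quadratic forms
$$\cI(H) = \tr(P^{-1}HP^{-1}H), \quad
\cB(H) = \sum_i \frac{(a_i^\top Ha_i)^2}{|a_i|_P^3\,|a_i|_Q}, \quad
\cH(H) = \frac12\sum_i \frac{(a_i^\top Ha_i)^2}{|a_i|_P\,|a_i|_Q^3},$$
and let $\cA = \cI - \cB/2$.

To compare these forms choose a basis with $P=I$. Let $v_i = a_i/\|a_i\|$ and $\ell_i = 1/D_{i,i} \le 1$. Then
\begin{equation}
\label{eqn:normal}
\sum_i \ell_i v_iv_i^\top = I-Z, \qquad \cB(H) = \sum_i \ell_i(v_i^\top Hv_i)^2, \qquad \cH(H) = \frac12\sum_i \ell_i^3(v_i^\top Hv_i)^2.
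\end{equation}
Since $(v_i^\top Hv_i)^2 \le \|Hv_i\|^2$ we have $\cB(H) \le \tr H^2$. Therefore, in any basis,
\begin{equation}
\label{eqn:order}
0 \preceq \cH \preceq \cB \preceq \cI, \qquad \cA \succeq \cI/2 \succeq \cB/2.
\end{equation}

Let $J$ be the absolute Jacobian determinant of $(Q_1,B,Z_2) \mapsto G(Q,Z)$. The change of basis $g = \left[\begin{smallmatrix} I & B_0 \\ 0 & I\end{smallmatrix}\right]$ has determinant 1 and translates $B$ by $-B_0$, leaving $Q_1$ and $Z_2$ unchanged. So it is enough to compute $J$ at $B=0$. We write matrices in blocks of sizes $s$ and $\delta$. Let $\cT = \{H \in \cS(q) \,|\, H_{22}=0\}$, and for $H \in \cT$ let
$$\cC(H) = 2\tr(H_{12}^\top Q_1^{-1}H_{12}Z_2).$$
As an operator, $\cC$ annihilates $H_{11}$ and sends $H_{12}$ to $Q_1^{-1}H_{12}Z_2$.

\begin{proposition}
\label{prop:jacobian}
The map $G$ is smooth in the coordinates (\ref{eqn:chart}), and at $B=0$,
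\begin{equation}
\label{eqn:J}
J = \frac{(\det Q_1)^\delta \det(\cH|_\cT + \cC)}{\det \cA}.
\end{equation}
\end{proposition}
\begin{proof}
Differentiating (\ref{eqn:step}) gives the operator equation $\cA\, dP = \cH\, dQ - dZ$. By (\ref{eqn:order}) the operator $\cA$ is invertible, so $G$ is smooth by the implicit function theorem. At $B=0$,
$$dQ = \begin{bmatrix} dQ_1 & Q_1\,dB \\ dB^\top Q_1 & 0\end{bmatrix}, \qquad
-dZ = \begin{bmatrix} 0 & dB\,Z_2 \\ Z_2\,dB^\top & -dZ_2 \end{bmatrix}.$$
The map from $(dQ_1,dB)$ to $dQ \in \cT$ has determinant $(\det Q_1)^\delta$. The component of $\cH\,dQ - dZ$ in $\cT$ is $(\cH|_\cT+\cC)\,dQ$. The remaining block is $-dZ_2$ plus a function of $dQ$. Thus the derivative is block triangular before we apply $\cA^{-1}$, and (\ref{eqn:J}) follows.
\end{proof}

By Proposition~\ref{prop:generic} and the area formula, every measurable $\varphi \ge 0$ satisfies
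\begin{equation}
\label{eqn:area}
\int_{\{P \,|\, \Phi(P) \text{ has rank } s\}} \varphi(P)\,dP = \int \varphi(G(Q,Z))\, J\; dQ_1\,dB\,dZ_2.
\end{equation}

\section{Bounded Distortion}
\label{sec:regular}

Here we show that the randomness in the starting point survives, in a quantitative form, no matter how the rank drops.

\begin{definition}
A probability density $f$ on the positive definite matrices in $\cS(q)$ is \emph{$L$-regular} if $f(P') \ge e^{-L\tau}f(P)$ whenever $\tau \ge 0$,
\begin{equation}
\label{eqn:near}
P' \succeq e^{-\tau}P \qquad \text{and} \qquad |a_i|_{P'}^2 \le e^\tau |a_i|_P^2 \;\text{ for all } i.
\end{equation}
\end{definition}

Note that (\ref{eqn:near}) holds if $d(P,P') \le \tau$. After a step, the new iterate is described by $Q_1$ and the vectors $[I\;\;B]a_i$. Regularity of the density of $Q_1$ refers to these vectors.

\begin{proposition}
\label{prop:regular}
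Suppose $P$ has an $L$-regular density. Conditioned on $s$, $B$ and $Z_2$, the matrix $Q_1$ has an $(L+9q^2)$-regular density.
\end{proposition}
\begin{proof}
By (\ref{eqn:area}) the conditional density is proportional to $f(G(Q,Z))J$ on the whole cone $Q_1 \succ 0$. We may take $B=0$. Let $Q_1$ and $Q_1'$ be related as in (\ref{eqn:near}), and use primes for the quantities defined by $Q_1'$. Proposition~\ref{prop:inverse} gives $d(P,P') \le \tau$, so $f(P') \ge e^{-L\tau}f(P)$. It also gives
$$\cI' \preceq e^{2\tau}\cI, \qquad \cB' \succeq e^{-2\tau}\cB, \qquad \cH' \succeq e^{-2\tau}\cH.$$

First consider the denominator in (\ref{eqn:J}). Using (\ref{eqn:order}),
$$\cA' \preceq e^{2\tau}\cA + (e^{2\tau}-e^{-2\tau})\cB/2 \preceq (2e^{2\tau}-e^{-2\tau})\cA \preceq e^{6\tau}\cA.$$
So the denominator grows by a factor of at most $e^{6\tau N_q}$.

The numerator is nondecreasing in $\cH$. We claim that for fixed $\cH$ it is also nondecreasing in $Q_1$. Let $\cH_1$ be the restriction of $\cH$ to matrices supported in the block $H_{11}$. If $\cH_1$ is singular the numerator is zero for every $Q_1$. Otherwise let $\cK \succeq 0$ be the Schur complement of $\cH_1$ in $\cH|_\cT$. On the block $H_{12}$ we have $\cC = Q_1^{-1} \otimes Z_2$, so the numerator equals
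$$(\det Z_2)^s \,\det \cH_1 \, \det\left(I + \cK^{1/2}(Q_1 \otimes Z_2^{-1})\cK^{1/2}\right).$$
This proves the claim.

The new numerator is therefore at least its value at $e^{-2\tau}\cH$ and $e^{-\tau}Q_1$, which is at least $e^{-\tau(s\delta+2N_q)}$ times the old one. Finally, $s\delta+8N_q \le 9q^2$.
\end{proof}

\section{Volume Expansion}
\label{sec:volume}

Our goal in this section is to show that $\Phi$ expands volume as long as the rank stays close to its initial value. For this we need one measure that covers matrices of several ranks.

\subsection{A measure on matrices of nearly full rank}

Fix nonzero vectors $a_1,\ldots,a_n$ that span $\reals^r$. We consider positive semidefinite $Q \in \cS(r)$ of rank $s \ge r/2$ with $|a_i|_Q>0$ for all $i$. As before, $Q$ stands for $VQV^\top$, and $\Phi(Q)$ is its successor when this is unique. Almost every such matrix can be written as $Q = [I\;\;B]^\top Q_1[I\;\;B]$ with $B \in \reals^{s \times (r-s)}$. Let
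$$F(Q) = \sum_i \frac{a_ia_i^\top}{|a_i|_Q^2}, \qquad F_1(Q) = [I\;\;B]\,F(Q)\,[I\;\;B]^\top, \qquad R(Q) = Q_1 + \tfrac12 F_1(Q)^{-1}.$$

\begin{definition}
The measure $\mu$ is given on the matrices of rank $s$ by $m(Q)\,dQ_1\,dB$, where
$$m(Q) = \left(\frac{\det F(Q)}{\det F_1(Q)}\right)^{s/2} (\det R(Q))^{(r-2s-1)/2}.$$
\end{definition}

The measure does not depend on the basis of $\reals^r$. To see this write it as
$$\det(Q_1F_1)^{-s/2}\left(\frac{\det R}{\det Q_1}\right)^{(r-2s-1)/2} \cdot (\det F)^{s/2} \cdot (\det Q_1)^{(r-s-1)/2}\,dQ_1\,dB.$$
The first factor is a function of the eigenvalues of $Q_1F_1$. These are the nonzero eigenvalues of $QF$, which do not depend on the basis. The last factor is a constant times the image of Lebesgue measure on $\reals^{s \times r}$ under $A \mapsto A^\top A$, as one sees by writing $A = A_1[I\;\;B]$. A change of basis $g$ multiplies this factor by $|\det g|^{-s}$, and multiplies $(\det F)^{s/2}$ by $|\det g|^s$.

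The next two lemmas show that $\mu$ dominates every regular density, and that its total mass is not too large.

\begin{lemma}
\label{lem:dominate}
If $f$ is an $L$-regular density on $\cS(r)$ and $L \ge 1$, then $f \le (nL)^{Cr^2} m$.
\end{lemma}
\begin{proof}
Fix $P \succ 0$ and let $F=F(P)$. Since $F \succeq a_ia_i^\top/|a_i|_P^2$ we have $a_i^\top F^{-1}a_i \le |a_i|_P^2$. Therefore $f(P+H) \ge f(P)/e$ whenever $0 \preceq H \preceq F^{-1}/L$. The set $\{0 \preceq H \preceq I\}$ contains a cube of side $1/r$ centered at $I/2$. Since $f$ integrates to 1, we obtain
$$f(P) \le e\,(rL)^{N_r}(\det F)^{(r+1)/2}.$$
On the other hand $\tr(PF)=n$, so $R(P) \preceq (n+1)F^{-1}$ and $m(P) \ge (n+1)^{-N_r}(\det F)^{(r+1)/2}$.
\end{proof}

We say that $Q$ has \emph{scale at most $W$} if $e^{-W} \le |a_i|_Q \le e^W$ for all $i$.

\begin{lemma}
\label{lem:mass}
For $W \ge 1$, the matrices of rank at least $r/2$ and scale at most $W$ have measure at most $(nW)^{Cr^2}$.
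\end{lemma}
\begin{proof}
Let $Q$ be such a matrix, with rank $s$. Among the vectors $a_i/|a_i|_Q$ choose $r$ whose determinant is largest in absolute value. For these indices let $k_i = \lfloor \log|a_i|_Q \rfloor$, and use the vectors $e^{-k_i}a_i$ as a basis.

In this basis the diagonal entries of $Q$ lie in $[1,e^2]$. By Cramer's rule every $a_i/|a_i|_Q$ has coordinates in $[-1,1]$. Hence $e^{-2}I \preceq F \preceq nrI$. Order the basis so that $Q_1$ has the largest determinant among the principal $s \times s$ submatrices of $Q$. Again by Cramer's rule, the entries of $B$ lie in $[-1,1]$. It follows that $e^{-2}I \preceq F_1 \preceq nr^3I$ and $R \succeq I/(2nr^3)$, so $m(Q) \le n^{Cr^2}$.

The coordinates $(Q_1,B)$ lie in a fixed box of volume at most $C^{r^2}$. There are at most $r\,n^r(2W+2)^r$ choices for $s$, the ordered indices and the integers $k_i$. Summing over these choices gives the bound.
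\end{proof}

\subsection{One step of the iteration}

The expansion comes from the following estimate. The reason behind it is that a positive semidefinite form in about $s^2/2$ variables whose trace is $O(s)$ must have a very small determinant.

\begin{lemma}
\label{lem:J}
In the setting of Proposition~\ref{prop:jacobian}, suppose $B=0$ and $s \ge 2$. Let $y = \det P_{22}$, $x = \det P/y$ and $R = Q_1 + \frac12 (\Omega(Q,Q)_{11})^{-1}$. Then $x/\det R \le 2^s$ and
$$J \le n^{4q\delta}\, s^{-s^2/4}\, x^\delta y^{\delta+1} \left(\frac{x}{\det R}\right)^{(s+1)/2}.$$
\end{lemma}
\begin{proof}
We first reduce to the case $P=I$. Write $P = h^\top h$, where $h$ is block lower triangular with diagonal blocks $h_1$ and $h_2$. Then $x = (\det h_1)^2$ and $y = (\det h_2)^2$. The change of basis $h$ takes $P$ to $I$, keeps $B=0$, and divides both $\det Q_1$ and $\det R$ by $x$. The old and new versions of the forms $\cA$, $\cH$ and $\cC$ correspond under $H \mapsto h^{-\top}Hh^{-1}$. This map preserves $\cT$. The square of its determinant is $(xy)^{-(q+1)}$ on $\cS(q)$ and $x^{-(q+1)}y^{-s}$ on $\cT$. By (\ref{eqn:J}) the old Jacobian is $x^\delta y^{\delta+1}$ times the new one. So we may assume $P=I$ and $x=y=1$, and use (\ref{eqn:normal}).

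The eigenvalues of $\cB$ lie in $[0,1]$ and add up to $\sum_i \ell_i \le q$. Since $1-z/2 \ge 2^{-z}$ on $[0,1]$, we have $\det\cA \ge 2^{-q}$.

On the block $H_{12}$ we have $\cH+\cC \preceq (I+Q_1^{-1}) \otimes I$, because $\cH \preceq \cI$ and $Z \preceq I$. Taking the inner product of (\ref{eqn:step}) with $Q$ gives $\tr Q_1 = \sum_i D_{i,i} \le n^2$. As before let $\cH_1$ be the restriction of $\cH$ to the block $H_{11}$. By Fischer's inequality the numerator in (\ref{eqn:J}) is at most
$$\det(I+Q_1)^\delta \det\cH_1 \le n^{3s\delta}\det\cH_1.$$

It remains to bound $\det\cH_1$. Let $w_i$ consist of the first $s$ coordinates of $v_i$. Then
$$\sum_i \ell_iw_iw_i^\top = I, \qquad \Omega(Q,Q)_{11} = \sum_i \ell_i^2w_iw_i^\top \preceq I, \qquad \ell_i^2\,w_i^\top Q_1w_i = 1.$$
These imply $R \succeq I/2$, which is the first claim, and $\ell_i^2\,w_i^\top Rw_i \le 3/2$. The form $H \mapsto \cH_1(R^{1/4}HR^{1/4})$ on $\cS(s)$ has determinant $(\det R)^{(s+1)/2}\det\cH_1$. By the Cauchy--Schwarz inequality its trace is
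$$\frac12\sum_i \ell_i^3 (w_i^\top R^{1/2}w_i)^2 \le \frac12\sum_i \left(\ell_i\|w_i\|^2\right)\left(\ell_i^2\,w_i^\top Rw_i\right) \le \frac{3s}{4}.$$
The inequality of arithmetic and geometric means gives
$$(\det R)^{(s+1)/2}\det\cH_1 \le \left(\frac{3}{2(s+1)}\right)^{N_s} \le (2s)^{-s(s+1)/4} \le 2^{-s}s^{-s^2/4},$$
where the last two steps use $s \ge 2$. The result follows since $2^{q-s}n^{3s\delta} \le n^{4q\delta}$.
\end{proof}

We can now compare the measure of a set with the measure of its preimage.

\begin{proposition}
\label{prop:expand}
Let $r \ge q \ge s \ge \max(2,r/2)$ and $\kappa = r-s$. For every measurable set $\cE$ of matrices of rank $s$,
$$\mu\left(\{P \text{ of rank } q \,|\, \Phi(P) \in \cE\}\right) \le n^{Cr\kappa}\, s^{-s^2/4}\, \mu(\cE).$$
\end{proposition}
\begin{proof}
Let $\delta = q-s$ and $\eta = r-q$, so that $\kappa = \delta+\eta$. Write $P = [I\;\;U]^\top P_1[I\;\;U]$ with $U \in \reals^{q \times \eta}$. Let $U_1$ be the first $s$ rows of $U$ and let $U_2$ be the others. For fixed $U$ we apply Section~\ref{sec:back} to $P_1$ and the vectors $[I\;\;U]a_i$. This gives coordinates $(Q_1,B,Z_2)$ for $P_1$, in which the successor of $P$ is
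$$Q = [I\;\;B\;\;B']^\top Q_1 [I\;\;B\;\;B'], \qquad B' = U_1+BU_2.$$
Replacing the variable $U_1$ by $B'$ preserves Lebesgue measure. By (\ref{eqn:area}) and Fubini's theorem it is enough to show that, for fixed $Q$,
\begin{equation}
\label{eqn:fiber}
\int \frac{m(P)\,J}{m(Q)}\; dZ_2\,dU_2 \le n^{Cr\kappa}s^{-s^2/4}.
\end{equation}

We estimate the integrand at a given point in the basis defined by $g = g_2g_1$, where
$$g_1 = \begin{bmatrix} I & B & B' \\ 0 & I & 0 \\ 0 & 0 & I\end{bmatrix}, \qquad g_2 = \begin{bmatrix} I & 0 & 0 \\ 0 & I & U_2 \\ 0 & 0 & I \end{bmatrix}.$$
This makes $B$ and $U$ zero without changing $Z_2$, $J$, $m(P)$ or $m(Q)$. Let $S$ be the Schur complement of the leading $s \times s$ block in $g_1F(Q)g_1^\top$. It depends only on $Q$, and with $R=R(Q)$ we have
\begin{equation}
\label{eqn:mQ}
m(Q) = (\det S)^{s/2}(\det R)^{(\kappa-s-1)/2}.
\end{equation}
Let $F'$ be the leading $q \times q$ block of $gF(Q)g^\top$. The Schur complement of the leading $s \times s$ block in $F'$ is
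$$S_2 = [I\;\;U_2]\,S\,[I\;\;U_2]^\top.$$
In the new basis let $y = \det (P_1)_{22}$ and $x = \det P_1/y$, as in Lemma~\ref{lem:J}.

We will use three times that Schur complements are monotone in the semidefinite order. First, (\ref{eqn:D}) gives $F(P) \preceq n^2F(Q)$, so
$$\frac{\det F(P)}{\det F_1(P)} \le n^{2\eta}\,\frac{\det F(Q)}{\det F'} = n^{2\eta}\,\frac{\det S}{\det S_2}.$$
Second, $R(P) \succeq P_1 + (F')^{-1}/(2n^2)$. Thus $R(P)_{22} \succeq S_2^{-1}/(2n^2)$, and the Schur complement of this block in $R(P)$ has determinant at least $x$. Hence $\det R(P) \ge (2n^2)^{-\delta}x/\det S_2$. The exponent of $\det R(P)$ in $m(P)$ is $(\eta-q-1)/2<0$, so
\begin{equation}
\label{eqn:mP}
m(P) \le n^{Cr\kappa}\,(\det S)^{q/2}\,(\det S_2)^{(1-\eta)/2}\,x^{(\eta-q-1)/2}.
\end{equation}
Third, (\ref{eqn:step}) and (\ref{eqn:D}) give $P_1^{-1} \succeq F'+Z$. Taking Schur complements of the leading blocks we find $((P_1)_{22})^{-1} \succeq S_2+Z_2$, so $y \le 1/\det(S_2+Z_2)$.

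Now combine (\ref{eqn:mQ}), (\ref{eqn:mP}) and Lemma~\ref{lem:J}. The powers of $x$ and $\det R$ collect into $(x/\det R)^{\kappa/2} \le 2^{s\kappa/2}$. Therefore
$$\frac{m(P)\,J}{m(Q)} \le n^{Cr\kappa}s^{-s^2/4}\, \frac{(\det S)^{\delta/2}\,(\det S_2)^{(1-\eta)/2}}{\det(S_2+Z_2)^{\delta+1}}.$$
If $\delta=0$ there is nothing to integrate and we are done. Otherwise the substitution $H = (S_2+Z_2)^{-1}$ gives
$$\int_{Z_2 \succ 0} \frac{dZ_2}{\det(S_2+Z_2)^{\delta+1}} = \int_{0 \prec H \prec S_2^{-1}} dH \le (\det S_2)^{-(\delta+1)/2},$$
because the set $\{0 \prec H \prec I\}$ lies in a cube of side 1. We are left with
$$(\det S)^{\delta/2}\int \det\left([I\;\;U_2]\,S\,[I\;\;U_2]^\top\right)^{-\kappa/2} dU_2.$$
Completing the square gives $S_2 = S'+(U_2-U_0)S''(U_2-U_0)^\top$, where $U_0$, $S'$ and $S''$ depend only on $S$, and $\det S'\det S'' = \det S$. Substituting $U_2 = U_0 + (S')^{1/2}A(S'')^{-1/2}$ removes $S$ and leaves
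$$\int_{\reals^{\delta \times \eta}} \det(I+AA^\top)^{-\kappa/2}\,dA = \pi^{\delta\eta/2}\prod_{j=1}^\delta \frac{\Gamma(j/2)}{\Gamma((\eta+j)/2)} \le C^{\kappa^2}.$$
The equality is the normalization of the matrix $t$ distribution with one degree of freedom \citep[Chapter 4]{GN}. This proves (\ref{eqn:fiber}).
\end{proof}

\section{The Number of Iterations}
\label{sec:main}

We first show that the rank cannot stay near any value $r \ge 2$ for long.

\begin{proposition}
\label{prop:phase}
There is an absolute constant $c>0$ with the following property. Let $2 \le r \le n$ and $L,W \ge 1$, and let
$$\kappa(r) = \left\lfloor \frac{c\,r\log r}{\log n} \right\rfloor.$$
Suppose $P \in \cS(r)$ has an $L$-regular density. The probability that $\Phi^t(P)$ has rank at least $r-\kappa(r)$ and scale at most $W$ is at most
$$(nLW)^{Cr^2}\,r^{-tr^2/8}.$$
\end{proposition}
\begin{proof}
The iterates are almost surely well defined, by Propositions~\ref{prop:generic} and~\ref{prop:regular}. Consider only matrices with rank between $r-\kappa(r)$ and $r$. We claim that among these matrices $\mu(\Phi^{-1}(\cE)) \le r^{-r^2/8}\mu(\cE)$ for every measurable $\cE$.

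If $\kappa(r)=0$ this follows at once from Proposition~\ref{prop:expand}. Otherwise $1 \le \kappa(r) \le cr$, so $r \ge 1/c$. For small $c$ every rank $s$ in the range satisfies $s \ge \max(2,r/2)$ and $s^{-s^2/4} \le r^{-r^2/5}$. Summing Proposition~\ref{prop:expand} over $q$ multiplies this by at most
$$(\kappa(r)+1)\,n^{Cr\kappa(r)} \le n^{(C+1)r\kappa(r)} \le r^{(C+1)cr^2}.$$
The claim follows if $c$ is small enough.

Let $\cE$ be the set of matrices in the range with scale at most $W$. Since the rank never increases, $\Phi^t(P) \in \cE$ implies that all earlier iterates are in the range. By the claim and Lemma~\ref{lem:mass}, these starting points have measure at most $(nW)^{Cr^2}r^{-tr^2/8}$. Lemma~\ref{lem:dominate} turns this into the stated bound on the probability.
\end{proof}

We now have everything we need for the main theorem. Densities on $\Ln$ refer to the entries above the diagonal.

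\begin{theorem}
\label{thm:main}
Let $L \ge 1$ and $0<\epsilon<1$. Suppose $X_0$ has a density $\rho$ on $\Ln$ such that
$$\rho(X') \ge \exp\left(-L\max_{i,j}|X'_{i,j}-X_{i,j}|\right)\rho(X) \qquad \text{for all } X,X' \in \Ln.$$
Let $X_{t+1} \in T(X_t)$. Almost surely $T(X_t)$ is a single matrix for every $t$. With probability at least $1-\epsilon$, the matrix $X_t$ is a vertex of $\Ln$ for all
$$t \ge C \log n \cdot \log\frac{nL}{\epsilon}.$$
\end{theorem}
\begin{proof}
For the analysis, let $\log\lambda_1,\ldots,\log\lambda_n$ be independent of each other and of $X_0$, each with density $e^{-|z|}/2$. Let $\Lambda$ be the diagonal matrix with entries $\lambda_i$. Take $P_0 = \Lambda X_0\Lambda$, and let the $a_i$ be the standard basis of $\reals^n$. The density of $P_0$ is proportional to
$$\rho(X_0)\prod_i \lambda_i^{-(n+1)}e^{-|\log\lambda_i|}.$$

We check that this density is regular. Suppose $P$ and $P'$ satisfy (\ref{eqn:near}). The corresponding values of $\log\lambda_i$ differ by at most $\tau/2$. The matrix $P'-e^{-\tau}P$ is positive semidefinite with diagonal entries at most $(e^\tau-e^{-\tau})\lambda_i^2$, so its $(i,j)$ entry is at most $(e^\tau-e^{-\tau})\lambda_i\lambda_j$ in absolute value. For $\tau \le 1$ it follows that the corresponding points of $\Ln$ differ by at most $C\tau$ in each entry. For $\tau>1$ this is trivial. So the density is $L_0$-regular with $L_0 = C(L+n^2)$.

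Let $\mathcal F_t$ record the values of $s$, $B$ and $Z_2$ in the first $t$ steps. These determine the ranks of $X_0,\ldots,X_t$ and the current vectors $a_i$. By Propositions~\ref{prop:generic} and~\ref{prop:regular} and induction, successors are almost surely unique, and conditioned on $\mathcal F_t$ the iterate $P_t$ has an $(L_0+9n^2t)$-regular density. This proves the first claim.

Let $K = nL/\epsilon$ and $t^* = C_1\log n\log K$, for a large constant $C_1$ to be chosen. With probability at least $1-\epsilon/2$ we have $|\log\lambda_i| \le \log(2n/\epsilon)$ for all $i$. In this case (\ref{eqn:D}) shows that all iterates up to time $t^*$ have scale at most $W = \log(2n/\epsilon)+t^*\log n$.

We divide the iteration into phases. A phase that starts with rank $r \ge 2$ lasts
$$\left\lceil \frac{C_2\log(Kt^*)}{\log r} \right\rceil$$
steps, and it \emph{succeeds} if it lowers the rank by more than $\kappa(r)$. We stop when the rank is 1 or when a phase does not succeed. Whether a phase starts at time $t$ is determined by $\mathcal F_t$. For $t \le t^*$, both $W$ and $L_0+9n^2t$ are at most $(Kt^*)^C$. By Proposition~\ref{prop:phase} we can choose $C_2$, independently of $C_1$, so that the following holds. Conditioned on $\mathcal F_t$, a phase starting at time $t \le t^*$ has probability at most $\epsilon/(2n)$ of ending without success at a matrix of scale at most $W$.

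Now we bound the total length of the phases. Consider those that start with rank in $(2^{j-1},2^j]$, where $1 \le j \le \lceil\log_2 n\rceil$. Each successful one lowers the rank by at least $\kappa(r)+1 > cr\log r/\log n$. So there are $O((\log n)/j)$ such phases, and each has length $O(\log(Kt^*)/j)$. Since $\sum_j 1/j^2$ converges, the total length is at most $C_3\log n\log(Kt^*)$, with $C_3$ independent of $C_1$. As $\log t^* \le \log C_1+2\log K$, this is at most $t^*$ when $C_1$ is large.

There are at most $n$ phases. We conclude that with probability at least $1-\epsilon$ they all succeed, and the rank is 1 by time $t^*$.
\end{proof}

The uniform distribution on $\Ln$ satisfies the hypothesis of the theorem. Letting $\epsilon$ tend to zero confirms, for $k=2$, the behavior suggested by \citet{FKP}.

\begin{corollary}
From almost every point of $\Ln$, iteration with $T$ reaches a vertex in finitely many steps.
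\end{corollary}

The solution of the Max Cut relaxation lies on the boundary of $\Ln$ and has no density. However, solving the relaxation can itself be seen as a step of the iteration.

\begin{corollary}
\label{cor:smooth}
Let $M^0$ be any matrix of weights with entries in $[-1,1]$, and let $0<\sigma \le 1$ and $0<\epsilon<1$. Form $M$ by adding independent $N(0,\sigma^2)$ noise to the weight of each pair. With probability at least $1-\epsilon$, iteration with $T$ from the solution of the Max Cut relaxation for $M$ reaches a vertex within $C\log n \cdot \log(n/(\sigma\epsilon))$ steps.
\end{corollary}
\begin{proof}
Let $\beta = 1+\sqrt{2\log(2n^2/\epsilon)}$ and $X_0 = I - M/(n\beta)$. Then $T(X_0) = T(-M)$. With probability at least $1-\epsilon/2$ all entries of $M$ lie in $[-\beta,\beta]$, so $X_0$ is diagonally dominant and belongs to $\Ln$. Conditioned on $X_0 \in \Ln$, its density is the restriction of a Gaussian with standard deviation $\sigma/(n\beta)$ and with means in $[-1,1]$. We can therefore apply Theorem~\ref{thm:main} with $L = n^4\beta^2/\sigma^2$ and failure probability $\epsilon/2$.
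\end{proof}

\section{The Resulting Cut}
\label{sec:cut}

We end with three observations about the cut that is found. The first is that fixed point iteration chooses among the same cuts as the method of \citet{GW}.

\begin{proposition}
Let $X \in \Ln$ be the Gram matrix of $v_1,\ldots,v_n$. If iteration with $T$ from $X$ reaches a vertex $xx^\top$, then there is a vector $u$ such that $x_i$ is the sign of $u \cdot v_i$ for all $i$.
\end{proposition}
\begin{proof}
Follow the sequence of successors that starts at $\tilde X = X$. It reaches a matrix $zz^\top$, where $z_i$ is a positive multiple of $x_i$. The ranges are nested, so $z$ is in the range of $X$. This means that $z_i = u \cdot v_i$ for some $u$.
\end{proof}

The choice of hyperplane can be poor, because $T$ gives the same importance to every element regardless of its weights.

\begin{proposition}
For $n \ge 5$ there are nonnegative weights for which fixed point iteration returns a cut with at most $O(1/n)$ times the maximum weight.
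\end{proposition}
\begin{proof}
Let $w = 4/(n-2)$. Take $M_{1,2}=1$, $M_{1,3}=M_{2,3}=w$, and $M_{3,j}=1/n^2$ for $j \ge 4$, with all other weights zero. The relaxation has a unique solution $X$, defined by $v_1+v_2+wv_3=0$ and $v_j=-v_3$ for $j \ge 4$. In particular $X_{1,2} = w^2/2-1$ and $X_{1,3}=X_{2,3}=-w/2$.

Let $Y$ be the Gram matrix of unit vectors $y_i$, and let $b = \|y_1+y_2\|$. The terms of $\sum_{i<j}X_{i,j}Y_{i,j}$ that involve element 1 or 2 add up to
$$X_{1,2}\left(\frac{b^2}{2}-1\right) + \frac w2\,(y_1+y_2) \cdot \Big(-y_3+\sum_{j \ge 4}y_j\Big) \le X_{1,2}\left(\frac{b^2}{2}-1\right)+2b.$$
The right side is strictly increasing for $0 \le b \le 2$. The left side attains the value at $b=2$ only when $y_j=-y_3$ for all $j \neq 3$, and this also maximizes the remaining terms. So $T(X)$ is the cut that separates element 3 from the rest. Its weight is less than $2w+1/n$, while the maximum is at least 1.
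\end{proof}

The same limitation applies to every deterministic method that looks only at the SDP solution. Thus a constant approximation factor requires either randomness, as in \citet{GW}, or another look at the weights, as in \citet{MR}.

\begin{proposition}
Let $n \equiv 3 \pmod 4$, and let $\Psi$ be any map from $\Ln$ to cuts. There are nonnegative weights for which the relaxation has a unique solution $X$, and $\Psi(X)$ has at most $8/n$ times the maximum weight.
\end{proposition}
\begin{proof}
Let $X$ be the Gram matrix of $v_j = (\cos(2\pi j/n),\sin(2\pi j/n))$, with indices modulo $n$. The pairs $\{j,j+(n-1)/2\}$ form an odd cycle. The range of $X$ is the eigenspace for the smallest eigenvalue of its adjacency matrix. So $X$ solves the relaxation for this cycle, and every solution has entries $v_i^\top Av_j$ for some $A \in \cS(2)$. The unit diagonal forces $A=I$.

The cut $\Psi(X)$ leaves some edge $\{i,j\}$ of the cycle uncut, say with $j = i+(n-1)/2$. Let $l = i+(3n-1)/4$ and $w = 2\sin(\pi/(2n))$. Then $v_i+v_j+wv_l=0$, so $X$ also solves the relaxation for the weights $M_{i,j}=1$ and $M_{i,l}=M_{j,l}=w$. Adding $1/n^2$ to each edge of the cycle makes $X$ the unique solution. The weight of $\Psi(X)$ is at most $2w+1/n \le 8/n$, while the maximum is at least 1.
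\end{proof}

\end{document}
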